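\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bar{\mathbf{X}}}
\newcommand{\x}{\bar{\mathbf{x}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Slores Screening Rule\\ for Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparse logistic regression becomes cheaper to solve once features with zero coefficients have been removed. The Slores rule of Wang, Zhou, Liu, Wonka and Ye certifies such features by a closed form test. Its original proof works through several Lagrangian dual problems, and the later general theory of safe balls rests on Fenchel duality. In this paper, we derive the whole Slores theorem, including the exactness of its closed form, from one inequality and one identity. The inequality produces the dual optimal solution and confines it to a ball. The identity evaluates the test, with no separate analysis of collinear features. The proof needs only elementary calculus and the Cauchy--Schwarz inequality. It uses no duality theorem, constraint qualification or convex conjugate.
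\end{abstract}

\section{Introduction}

Logistic regression (LR) with an $\ell_1$ penalty is a standard classifier for data with many features \cite{Koh}. Typically most coefficients of the fitted model vanish, so a solver spends much of its effort on features that play no part in the answer.

Screening rules try to find those features in advance. El Ghaoui {\it et al.} \cite{ElGhaoui} introduced ``safe'' rules, which never remove a feature that the solution uses. The strong rules of Tibshirani {\it et al.} \cite{Strong} give up this guarantee in order to remove more. For the Lasso, Xiang {\it et al.} \cite{Xiang} studied tests based on a ``dome'', the intersection of a ball and a half-space. Wang {\it et al.} \cite{Wang} obtained a test of this kind, called Slores, for the $\ell_1$ regularized LR with an intercept. Their main result \cite[Theorem 9]{Wang} has two halves: the dual optimal solution lies in an explicit dome, and the maximum of a linear function over that dome has a closed form. Both are proved through Slater's condition and the KKT conditions.

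We know of no other complete proof of this theorem, but a shorter one can be assembled from later work. For the first half, Tran {\it et al.} \cite{RYU} place the Slores ball, and the smaller ball of Pan and Xu \cite{Pan}, in a general theory of duality gap balls \cite{Fercoq,Ndiaye,RegionFree}. That theory draws on strong Fenchel duality and the calculus of conjugates. For the second half, Herzet and Dr\'emeau \cite{Joint} reduce the maximization over a dome to a concave problem in one variable, which they solve in three cases.

In this paper, we give a self-contained proof that needs none of these tools. It rests on two observations. First, the estimate that yields the ball also does the job of the duality theorem. We state it for two parameter values. With equal values it shows that the dual optimal solution exists, is unique and is the residual of any primal solution. With different values it gives the Slores radius. Second, the dome can be handled by a single application of the Cauchy--Schwarz inequality, after adding a multiple of the dome's normal to the feature. The right multiple is read off from the zero of an increasing function, and it comes with an explicit maximizer.

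The ingredients have precedents. The residual and the first order conditions appear in \cite{Koh}, and the rescaling of dual points in \cite{Koh,ElGhaoui}. Combining a rescaled point with the strong convexity of the entropy is the idea of \cite{Wang}. Our inequality is a close relative of the refined Fenchel--Young inequality in \cite{RYU} and of the test in \cite{RegionFree}, and its H\"older step is the cut used in \cite{Yamada}. Our identity is weak Lagrangian duality for one constraint, written out. What we contribute is the shorter argument built from them; the rule and its formulas are those of \cite{Wang}.

\section{Basics and Motivations}\label{sec:basics}

In this section, we fix the notation and record the only optimality condition that we use. The data are samples $\mathbf{x}_1,\ldots,\mathbf{x}_m\in\R^p$ and labels $\bb\in\{1,-1\}^m$, of which $m^+$ are positive and $m^-$ are negative. We assume $m^+,m^-\geq1$. This is implicit in \cite{Wang}, as otherwise neither problem below has a solution. The matrix $\X$ has rows $b_i\mathbf{x}_i$ and columns $\x^1,\ldots,\x^p$. We write $\|\cdot\|$ for the Euclidean norm and $\PP$ for the orthogonal projection onto $\bb^\perp$.

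For $\lambda>0$, the $\ell_1$ regularized LR is
\begin{equation}\tag{LRP$_\lambda$}\label{LRP}
\min_{\beta\in\R^p,\,c\in\R}\ \frac1m\sum_{i=1}^m\log(1+e^{-z_i})+\lambda\|\beta\|_1,
\qquad\text{where }\mathbf{z}=\X\beta+c\bb .
\end{equation}
With $f(y)=y\log y+(1-y)\log(1-y)$, its dual problem is
\begin{equation}\tag{LRD$_\lambda$}\label{LRD}
\min_{\theta\in\cF_\lambda}\ g(\theta)=\frac1m\sum_{i=1}^m f(\theta_i),
\qquad
\cF_\lambda=\{\theta\in(0,1)^m:\|\X^T\theta\|_\infty\leq m\lambda,\ \ip{\theta}{\bb}=0\}.
\end{equation}
Here ``dual'' is only a name: we assume no relation between the two problems. Let $\bar\theta_i=m^-/m$ if $b_i=1$ and $\bar\theta_i=m^+/m$ if $b_i=-1$, and put $\lambda_{max}=\frac1m\|\X^T\bar\theta\|_\infty$.

The {\it residual} of a pair $(\beta,c)$ is the vector $\theta\in(0,1)^m$ with entries $\theta_i=1/(1+e^{z_i})$. We call the pair {\it stationary at $\lambda$} if its residual satisfies
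\begin{equation}\label{eq:stat}
\theta\in\cF_\lambda
\qquad\text{and}\qquad
\beta_j\ip{\theta}{\x^j}=m\lambda|\beta_j|,\quad j=1,\ldots,p.
\end{equation}

\begin{lemma}\label{lem:stat}
For every $\lambda>0$, problem (\ref{LRP}) has a solution, and every solution is stationary at $\lambda$.
\end{lemma}

This is the first derivative test, and the few lines of its proof are in Appendix~\ref{app:stat}. From now on $(\beta^*_\lambda,c^*_\lambda)$ denotes an arbitrary solution of (\ref{LRP}).

Residuals are convenient because the gradient of $g$ at a residual is explicit. Since $f'(y)=\log\frac{y}{1-y}$, the residual $\theta$ of $(\beta,c)$ satisfies
\begin{equation}\label{eq:grad}
\nabla g(\theta)=-\tfrac1m(\X\beta+c\bb).
\end{equation}
A KKT theorem for (\ref{LRD}) would serve to write $\nabla g$ as a combination of the features and $\bb$. Eq.~(\ref{eq:grad}) already does so.

\section{Locating the Dual Optimal Solution via a Single Inequality}\label{sec:ball}

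In this section, we prove one inequality and deduce from it everything that we need about (\ref{LRD}).

\begin{lemma}\label{lem:key}
Let $(\beta,c)$ be stationary at $\lambda>0$, with residual $\theta$. Then
\begin{equation}\label{eq:norm}
\ip{\nabla g(\theta)}{\theta}=-\lambda\|\beta\|_1,
\end{equation}
and for every $\mu>0$ and every $\eta\in\cF_\mu$ other than $\theta$,
\begin{equation}\label{eq:key}
g(\eta)>g(\theta)+(\lambda-\mu)\|\beta\|_1+\tfrac2m\|\eta-\theta\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:grad}), every $\eta\perp\bb$ satisfies $\ip{\nabla g(\theta)}{\eta}=-\frac1m\sum_j\beta_j\ip{\eta}{\x^j}$. This is at least $-\mu\|\beta\|_1$ when $\eta\in\cF_\mu$, and by (\ref{eq:stat}) it equals $-\lambda\|\beta\|_1$ when $\eta=\theta$. We obtain Eq.~(\ref{eq:norm}) and
\[
\ip{\nabla g(\theta)}{\eta-\theta}\geq(\lambda-\mu)\|\beta\|_1,\qquad \eta\in\cF_\mu .
\]
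Next, $f''(y)=\frac1{y(1-y)}\geq4$, with equality only at $y=\frac12$. So $g-\frac2m\|\cdot\|^2$ is strictly convex, and comparing it with its tangent plane at $\theta$ gives
\[
g(\eta)>g(\theta)+\ip{\nabla g(\theta)}{\eta-\theta}+\tfrac2m\|\eta-\theta\|^2,\qquad \eta\neq\theta .
\]
The two displays together yield (\ref{eq:key}).
\end{proof}

We first take the two parameters equal.

\begin{corollary}\label{cor:dual}
Let $\lambda>0$.
\begin{enumerate}
\item[a)] Problem (\ref{LRD}) has a unique solution $\theta^*_\lambda$, which is the residual of every pair stationary at $\lambda$. In particular,
\begin{equation}\tag{R}\label{rule}
|\ip{\theta^*_\lambda}{\x^j}|<m\lambda\ \Longrightarrow\ [\beta^*_\lambda]_j=0 .
\end{equation}
\item[b)] If $\lambda\geq\lambda_{max}$, then $\beta^*_\lambda=0$ and $\theta^*_\lambda=\bar\theta$.
\item[c)] If $\lambda\leq\lambda_{max}$, then $|\ip{\theta^*_\lambda}{\x^j}|=m\lambda$ for some $j$.
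\end{enumerate}
\end{corollary}

\begin{proof}
a) Stationary pairs exist by Lemma~\ref{lem:stat}. By (\ref{eq:key}) with $\mu=\lambda$, the residual of any of them is the unique minimizer of $g$ on $\cF_\lambda$. Rule (\ref{rule}) then follows from (\ref{eq:stat}).

For the other parts, note that the residual of $(0,c)$ has inner product $(m^+-m^-e^c)/(1+e^c)$ with $\bb$. This vanishes only at $\bar c=\log(m^+/m^-)$, and the residual of $(0,\bar c)$ is $\bar\theta$.

b) Here $\bar\theta\in\cF_\lambda$, so $(0,\bar c)$ is stationary and $\theta^*_\lambda=\bar\theta$. By a) and Eq.~(\ref{eq:norm}), all pairs stationary at $\lambda$ have the same $\|\beta\|_1$. Hence $\beta^*_\lambda=0$.

c) Otherwise $\|\X^T\theta^*_\lambda\|_\infty<m\lambda$, and (\ref{rule}) gives $\beta^*_\lambda=0$. As $\theta^*_\lambda\perp\bb$, this forces $\theta^*_\lambda=\bar\theta$, and so $\lambda_{max}<\lambda$.
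\end{proof}

We now take the two parameters different. Fix $\lambda_{max}\geq\lambda_0>\lambda>0$, and write $\theta_0=\theta^*_{\lambda_0}$ and $t=\lambda/\lambda_0$. Let $\x^*$ be any of the vectors $\pm\x^1,\ldots,\pm\x^p$ with $\ip{\theta_0}{\x^*}=m\lambda_0$; one exists by Corollary~\ref{cor:dual}c). Following \cite{Wang}, define
\begin{gather*}
r=\sqrt{\tfrac m2\big[g(t\theta_0)-g(\theta_0)+(1-t)\ip{\nabla g(\theta_0)}{\theta_0}\big]},
\qquad
d=\frac{m(\lambda_0-\lambda)}{r\|\PP\x^*\|},\\[1mm]
\cA=\{\theta\in\R^m:\|\theta-\theta_0\|\leq r,\ \ip{\theta}{\bb}=0,\ \ip{\theta}{\x^*}\leq m\lambda\}.
\end{gather*}

\begin{theorem}\label{thm:ball}
The numbers $r$ and $d$ are well defined, $\|\theta^*_\lambda-\theta_0\|<r$, and $0<d<1$. In particular, $\theta^*_\lambda\in\cA$.
\end{theorem}

\begin{proof}
Since $\theta^*_\lambda\in\cF_\lambda$ and $\theta_0-\theta^*_\lambda\perp\bb$,
\begin{equation}\label{eq:gap}
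0<m(\lambda_0-\lambda)\leq\ip{\theta_0-\theta^*_\lambda}{\x^*}\leq\|\theta_0-\theta^*_\lambda\|\,\|\PP\x^*\| .
\end{equation}
Thus $\theta^*_\lambda\neq\theta_0$ and $\PP\x^*\neq0$. Apply (\ref{eq:key}) to a solution at $\lambda_0$, with $\mu=\lambda$ and $\eta=\theta^*_\lambda$:
\begin{align*}
\tfrac2m\|\theta^*_\lambda-\theta_0\|^2
&<g(\theta^*_\lambda)-g(\theta_0)-(\lambda_0-\lambda)\|\beta^*_{\lambda_0}\|_1\\
&\leq g(t\theta_0)-g(\theta_0)+(1-t)\ip{\nabla g(\theta_0)}{\theta_0}.
\end{align*}
The second line uses $t\theta_0\in\cF_\lambda$ and Eq.~(\ref{eq:norm}) at $\lambda_0$. So $r$ is real and $\|\theta^*_\lambda-\theta_0\|<r$. Inserting this in (\ref{eq:gap}) gives $0<d<1$. The two linear constraints of $\cA$ hold on all of $\cF_\lambda$.
\end{proof}

For $\xi=\pm1$, Theorem~\ref{thm:ball} bounds $\ip{\theta^*_\lambda}{\xi\x^j}$ from above by
\begin{equation}\tag{UBP}\label{UBP}
T_\xi(\x^j)=\max_{\theta\in\cA}\ \ip{\theta}{\xi\x^j}.
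\end{equation}
This is the quantity written $T_\xi(\theta^*_\lambda,\x^j;\theta^*_{\lambda_0})$ in \cite{Wang}.

\section{Solving Problem (UBP) via a Single Identity}\label{sec:dome}

In this section, we evaluate (\ref{UBP}) by giving an upper bound and a point that attains it. Fix $j$ and $\xi$, and let $\x=-\xi\x^j$. Put
\[
N=\|\PP\x^*\|,\qquad \ee=\PP\x^*/N,\qquad \alpha=\ip{\PP\x}{\ee},\qquad \gamma=\|\PP\x-\alpha\ee\| .
\]
For $u\in\R$, define
\[
\ww(u)=\PP\x+u\PP\x^*,
\qquad
B(u)=r\|\ww(u)\|-um(\lambda_0-\lambda)-\ip{\theta_0}{\x}.
\]

\begin{theorem}\label{thm:dome}
For every $j$ and $\xi$,
\[
T_\xi(\x^j)=B(\max\{u^*,0\}),
\qquad\text{where }
u^*=\frac1N\left(\frac{d\gamma}{\sqrt{1-d^2}}-\alpha\right).
\]
\end{theorem}

\begin{proof}
If $\theta\perp\bb$, then $\ip{\theta_0-\theta}{\ww(u)}=\ip{\theta_0-\theta}{\x+u\x^*}$. Together with $\ip{\theta_0}{\x^*}=m\lambda_0$, this gives the identity
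\begin{equation}\label{eq:identity}
B(u)-\ip{\theta}{\xi\x^j}
=\Big[r\|\ww(u)\|-\ip{\theta_0-\theta}{\ww(u)}\Big]
+u\Big[m\lambda-\ip{\theta}{\x^*}\Big].
\end{equation}
Both brackets are nonnegative on $\cA$, the first by the Cauchy--Schwarz inequality. Hence $T_\xi(\x^j)\leq B(u)$ for every $u\geq0$.

To attain the bound, consider $\psi(u)=\ip{\ww(u)}{\ee}-d\|\ww(u)\|$. The triangle inequality gives $\psi(u+h)-\psi(u)\geq(1-d)Nh>0$ for $h>0$. Moreover $\ip{\ww(u^*)}{\ee}=d\gamma/\sqrt{1-d^2}$, so $\|\ww(u^*)\|=\gamma/\sqrt{1-d^2}$ by Pythagoras' theorem, and $\psi(u^*)=0$. Therefore
\begin{equation}\label{eq:sign}
\sign\psi(u)=\sign(u-u^*).
\end{equation}
Now let $u=\max\{u^*,0\}$, so that $\psi(u)\geq0$ and $u\psi(u)=0$. Take $\theta=\theta_0-r\yy$ with $\yy=\ww(u)/\|\ww(u)\|$, or with $\yy=d\ee$ if $\ww(u)=0$. Then $\theta\perp\bb$, $\|\theta-\theta_0\|\leq r$, and the first bracket in Eq.~(\ref{eq:identity}) is zero. The second bracket is $rN(\ip{\yy}{\ee}-d)$, which equals $rN\psi(u)/\|\ww(u)\|$ or $0$, respectively. It is thus nonnegative, and its product with $u$ is zero. Hence $\theta\in\cA$ and $\ip{\theta}{\xi\x^j}=B(u)$.
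\end{proof}

A substitution, carried out in Appendix~\ref{app:form}, turns Theorem~\ref{thm:dome} into the formula of \cite[Theorem 8]{Wang}.

\begin{corollary}\label{cor:form}
Suppose $\PP\x^j\neq0$, and let $\rho=\ip{\PP\x}{\PP\x^*}/(\|\PP\x\|\,\|\PP\x^*\|)$.
\begin{enumerate}
\item[a)] If $\rho\geq d$, then $T_\xi(\x^j)=r\|\PP\x\|-\ip{\theta_0}{\x}$.
\item[b)] If $\rho<d$, then $T_\xi(\x^j)=r\|\PP\x+u_2^*\PP\x^*\|-u_2^*m(\lambda_0-\lambda)-\ip{\theta_0}{\x}$, where
\begin{align*}
u_2^*&=\frac{-a_1+\sqrt{a_1^2-4a_2a_0}}{2a_2},
& a_2&=\|\PP\x^*\|^4(1-d^2),\\
a_1&=2\ip{\PP\x}{\PP\x^*}\|\PP\x^*\|^2(1-d^2),
& a_0&=\ip{\PP\x}{\PP\x^*}^2-d^2\|\PP\x\|^2\|\PP\x^*\|^2 .
\end{align*}
\end{enumerate}
\end{corollary}

\section{The Slores Rule for $\ell_1$ Regularized Logistic Regression}\label{sec:rule}

We can now prove the main theorem of \cite{Wang}. It holds for every solution of (\ref{LRP}), every reference parameter $\lambda_0$ and every admissible choice of $\x^*$.

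\begin{theorem}[Slores]\label{thm:slores}
Let $\lambda>0$.
\begin{enumerate}
\item For $\lambda\geq\lambda_{max}$, we have $\beta^*_\lambda=0$.
\item For $\lambda_{max}\geq\lambda_0>\lambda$, each of the following conditions implies $[\beta^*_\lambda]_j=0$:
\begin{enumerate}
\item $\PP\x^j=0$;
\item $\max\{T_+(\x^j),T_-(\x^j)\}<m\lambda$, where $T_\pm$ are the maxima in (\ref{UBP}), given in closed form by Theorem~\ref{thm:dome} and Corollary~\ref{cor:form}.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Corollary~\ref{cor:dual}b). Under (a), $\ip{\theta^*_\lambda}{\x^j}=0$ because $\theta^*_\lambda\perp\bb$. Under (b), $|\ip{\theta^*_\lambda}{\x^j}|<m\lambda$ because $\theta^*_\lambda\in\cA$ by Theorem~\ref{thm:ball}. In both cases (\ref{rule}) applies.
\end{proof}

\section{Comparison with Existing Proofs}\label{sec:comparison}

Table~\ref{table} lists what each step requires in the original proof, in the shortest route we could assemble from later work, and here. The later results cover more losses and penalties than ours, so the comparison concerns only their use as a proof of Theorem~\ref{thm:slores}.

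\begin{table}[ht]
\centering\small
\caption{Tools used at each step of the proof.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.6cm}||>{\raggedright\arraybackslash}p{4.3cm}|>{\raggedright\arraybackslash}p{4.6cm}|>{\raggedright\arraybackslash}p{2.9cm}|}
\hline
Step & Wang {\it et al.} \cite{Wang} & Later work & This paper\\
\hline\hline
Existence of $\theta^*_\lambda$ and rule (\ref{rule})
& Lagrangian dual, extension of $g$ to the closed cube, Slater and KKT conditions
& Strong Fenchel duality with dual attainment \cite[Section 3]{RYU}
& Lemma~\ref{lem:stat}, and (\ref{eq:key}) with equal parameters\\
\hline
The ball
& Strong convexity, KKT multipliers of (\ref{LRD})
& Refined Fenchel--Young inequality, the gap rewritten as a Bregman divergence \cite[Section 4]{RYU}
& (\ref{eq:key}) with different parameters\\
\hline
The closed form
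& Slater's condition, two dual problems, their KKT analysis in three cases
& Concave maximization in one variable, in three cases \cite[Lemma 2]{Joint}
& Identity (\ref{eq:identity}) at one explicit point\\
\hline
\end{tabular}
\end{table}

The shorter argument also settles two details. The formula for $u_2^*$ divides by $1-d^2$. For negatively collinear features, the appendix of \cite{Wang} leaves $d=1$ possible, and Theorem~\ref{thm:ball} rules it out. That appendix also selects the root $u_2^*$ by asserting $a_2a_0<0$, which fails when $\rho\leq-d$. Eq.~(\ref{eq:sign}) avoids any choice of root and confirms that the published formula is right in this range too.

Finally, the improved ball of \cite{Pan}, as stated in \cite[Section 4.5]{RYU}, costs one more line. Inequality (\ref{eq:key}) with $\mu=\lambda$ gives $g(\theta^*_\lambda)\leq g(t\theta_0)-\frac2m\|\theta^*_\lambda-t\theta_0\|^2$. Using this in the proof of Theorem~\ref{thm:ball} yields $\|\theta^*_\lambda-\theta_0\|^2+\|\theta^*_\lambda-t\theta_0\|^2<r^2$.

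\section{Conclusions}

In this paper, we proved the Slores theorem and its closed form from inequality (\ref{eq:key}) and identity (\ref{eq:identity}). No theorem on the existence of multipliers is needed, because they can all be written down. For the dual problem they come from the regression coefficients and the intercept, and for the half-space of the dome the multiplier is $\max\{u^*,0\}$.

\appendix

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

\begin{proof}
Consider the closed set on which the objective is at most $\log2$, its value at the origin. On this set $\lambda\|\beta\|_1\leq\log 2$ and $-z_i\leq\log(1+e^{-z_i})\leq m\log2$. So $\beta$ is bounded and each $b_ic$ is bounded below. Since both labels occur, $c$ is bounded. The set is therefore compact, and the minimum is attained.

Let $\theta$ be the residual of a solution $(\beta,c)$. The partial derivatives of the loss term with respect to $c$ and $\beta_j$ are $-\frac1m\ip{\theta}{\bb}$ and $-\frac1m\ip{\theta}{\x^j}$. Varying $c$ gives $\ip{\theta}{\bb}=0$. Varying $\beta_j$ in both directions gives $\ip{\theta}{\x^j}=m\lambda\sign\beta_j$ if $\beta_j\neq0$, and $|\ip{\theta}{\x^j}|\leq m\lambda$ if $\beta_j=0$. This is (\ref{eq:stat}).
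\end{proof}

\section{Proof of Corollary~\ref{cor:form}}\label{app:form}

\begin{proof}
We have $\psi(0)=\|\PP\x\|(\rho-d)$, so by Eq.~(\ref{eq:sign}), $\rho\geq d$ if and only if $u^*\leq0$. Theorem~\ref{thm:dome} thus gives $B(0)$ in case a) and $B(u^*)$ in case b). It remains to check that $u_2^*=u^*$. Let $s=\sqrt{1-d^2}$. From $\ip{\PP\x}{\PP\x^*}=\alpha N$ and $\|\PP\x\|^2=\alpha^2+\gamma^2$ we get
\[
a_2=N^4s^2,\qquad a_1=2\alpha N^3s^2,\qquad a_0=N^2(\alpha^2s^2-d^2\gamma^2),\qquad a_1^2-4a_2a_0=(2N^3sd\gamma)^2 .
\]
Hence $u_2^*=(d\gamma/s-\alpha)/N=u^*$.
\end{proof}

\end{document}
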